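# The Price of a Fixed Search Space in Optimal Subarchitecture Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Architecture search trains a list of candidates and keeps the best one. We determine how far this can be from the best architecture of all, for ReLU networks with arbitrary real weights. If $K$ candidates with $H$ hidden layers must match every one-hidden-layer network with $P$ parameters, then they need $\tilde\Theta\big(P\,(P/K^{1/P})^{1/H}\big)$ parameters each. Below that size, there is a dataset that a $P$-parameter network fits perfectly and on which every candidate has error rate $1/2-o(1)$, however it is trained. To reproduce every $P$-parameter classifier with $h\le H$ hidden layers, the candidates need $P^{1+\Theta(h/H)}$ parameters, even if there are exponentially many of them.

## 1 Introduction

Small networks often do the work of much larger ones, provided that they are wired correctly (Frankle and Carbin, 2019). De Wynter (2020) formalized the search for such a network as *optimal subarchitecture extraction* (OSE). Given a dataset and a search space $\Xi$ of architectures, the task is to minimize parameter size, inference time and error rate together. His algorithm sorts $\Xi$, trains every $\epsilon$-th member, and returns the best one. Its analysis assumes a structural condition, the strong $AB^nC$ property, and compares the result with the best member of $\Xi$.

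The networks that motivate the problem need not belong to $\Xi$. We therefore ask whether a list of manageable length can compete with *every* architecture. If so, OSE would reduce to a few training runs, and the list could be designed once and for all.

There is some reason for hope. Real weights can encode wiring, both by cancelling unwanted signals and by storing many bits each. Moreover, for fixed depth, all networks with $P$ parameters together have VC dimension $O(P\log P)$, which a single slightly larger architecture can exceed. Capacity is thus no obstacle.

We show that every such list nonetheless pays a polynomial price, and we compute this price in terms of the length of the list and the depth of its members.

### 1.1 Summary of Results

Let $\rho$ be the factor by which the candidates may exceed the parameter size $P$ of the networks they compete with. Let $K$ be the number of candidates and $H$ their number of hidden layers.

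1. Against networks with one hidden layer, the best possible factor is
$$\rho=\tilde\Theta\Big(\big(P/K^{1/P}\big)^{1/H}\Big)$$
for all $1\le K\le P^P$ (Theorem 1). Up to logarithmic factors, $2^P$ training runs are worth no more than one.
2. Below this threshold, no candidate beats random guessing by any fixed inverse polynomial on a suitable dataset of polynomial size (Theorem 2). The same holds for adaptive searches guided by error rates (Corollary 1).
3. The price persists for deep networks. Against networks with $h\le H$ hidden layers, $\rho=P^{\Theta(h/H)}$, even with exponentially many candidates (Theorem 3). If the depth may grow by a factor $c$, the size must grow by $P^{\Theta(1/c)}$, whatever the original depth.

The lower bounds are unconditional. They allow skip connections and weights of any magnitude and precision. The depths are arbitrary constants, and $P$ tends to infinity.

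### 1.2 Related Work

The closest classical results concern switching networks. Pippenger and Yao (1982) showed that a graph of depth $k$ that routes all permutations of $n$ terminals along disjoint paths needs $\Omega(n^{1+1/k})$ edges. Dolev, Dwork, Pippenger and Wigderson (1983) nearly matched this for one-to-many routing, and our upper bounds are a direct application of their theorem. The routing lower bound counts systems of paths. It does not apply to a classifier, which may mix signals, cancel them and compute on them, and which outputs only one bit.

Universal circuits go back to Valiant (1976), and depth-preserving ones to Cook and Hoover (1985). In machine learning, Dao et al. (2020) represent every linear circuit of size $s$ and depth $d$ in a fixed pattern with $O(ds\log s)$ parameters, at a logarithmic cost in depth. Vardi, Yehudai and Shamir (2022) approximate wide networks by narrow and much deeper ones. Gadhikar, Mukherjee and Burkholz (2023) study which networks a random sparse architecture can represent.

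The pruning lower bounds of Pensia et al. (2020) and Natale et al. (2024) count subnetworks whose weights are frozen. Kumar, Luo and Sellke (2024) give a barrier to pruning at initialization for robust interpolation of noisy data. To our knowledge, no polynomial lower bound was known for arbitrary search spaces with freely trained real weights. We use no result of de Wynter (2020), and we do not assume the $AB^nC$ property.

Our counting lemma combines the dimension argument of Shoup and Smolensky (1997), also used by Raz (2010), with a standard trace bound on rank (see Alon, 2009). It is a robust relative of the zero-pattern bound of Rónyai, Babai and Ganapathy (2001). Simplifying a circuit one level at a time is a familiar strategy. See Impagliazzo, Paturi and Saks (1997) for threshold circuits and Safran (2026) for ReLU networks. Any argument that forces depth must also use size, because two hidden layers of unbounded size simulate every ReLU network (Brunck et al., 2026). Our main new steps are Lemmas 5 and 7, which turn the ability to classify into a linear structure that can be counted.

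### 1.3 Outline

Section 2 defines the problem and states the theorems. Section 3 constructs search spaces that attain the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Search Spaces for Optimal Subarchitecture Extraction

### 2.1 Background

We write $[z]_+=\max(z,0)$ and $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. Constants may depend on the quantities that a theorem fixes, and $P$ is always sufficiently large.

**Definition 1.** An *architecture* $G$ of *depth* $H$ is a directed graph whose vertices lie on levels $0,\dots,H+1$, with every edge going from a lower level to a higher one. Level $0$ holds the inputs, and all other vertices are *neurons*. Levels $1,\dots,H$ hold the hidden neurons and may be empty. Level $H+1$ holds one output neuron. The *parameter size* of $G$ is its number of edges plus its number of neurons.

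A *network* is an architecture with a real weight on each edge and a real bias on each neuron. The *preactivation* of a neuron is its bias plus the weighted sum of the values it receives. A hidden neuron with preactivation $z$ emits $[z]_+$. A neuron is *active* if its preactivation is positive. The network assigns label $1$ if the output neuron is active, and label $0$ otherwise.

Sequential inference time is proportional to parameter size in this model, so our size bounds apply to it as well. Parallel inference time is measured by depth.

**Definition 2.** A *dataset* $D$ is a finite multiset of points with labels in $\{0,1\}$. The *error rate* $\mathsf e^*(G,D)$ is the least fraction of $D$ that is mislabeled by a network with architecture $G$.

Constant classifiers are available, so $\mathsf e^*(G,D)\le 1/2$.

### 2.2 Covering Search Spaces

All architectures below have $P$ inputs, some of which may be unused. Let $\mathcal N(P,h)$ be the set of classifiers on $\mathbb R^P$ computed by networks of depth $h$ and parameter size at most $P$.

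**Definition 3.** A *search space* is a finite set of architectures, called *candidates*. It *covers* $\mathcal N(P,h)$ if each classifier in that set is computed by some candidate under some weights. We let $\rho(P,h,H,K)$ be the least $\rho$ such that $\mathcal N(P,h)$ is covered by at most $K$ candidates of depth $H$ and parameter size at most $\rho P$.

On every dataset, the best member of a covering search space has an error rate no larger than that of any classifier in $\mathcal N(P,h)$. Thus $\rho$ is the approximation ratio in parameter size, and $H/h$ is the ratio in depth. We always have $\rho\ge1$, because a halfspace that depends on $P-1$ inputs needs exactly $P$ parameters.

### 2.3 Complexity of Covering

**Theorem 1.** Fix $H\ge1$. There are $c,C>0$ such that, for all $1\le K\le P^P$,
$$c\left(\frac{P}{K^{1/P}\log P}\right)^{1/H}\le\ \rho(P,1,H,K)\ \le\ C\left(\frac{P}{K^{1/P}}\right)^{1/H}\log^4P .$$

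The lower bound comes from a stronger statement about error rates.

**Theorem 2.** Fix $H\ge1$ and $\nu>0$, and put $\gamma=P^{-\nu}$. There are a constant $C$ and a random dataset $D$, consisting of $P^{O(1)}$ integer points of $P^{O(1)}$ bits each, with the following properties.

1. Some classifier in $\mathcal N(P,1)$ always labels all of $D$ correctly.
2. For every $\rho\ge1$ and every architecture $G$ of depth $H$ and parameter size at most $\rho P$,
$$\Pr_D\Big[\mathsf e^*(G,D)<\tfrac12-\gamma\Big]\le\left(\frac{C\rho^H\log P}{P}\right)^{P}.\tag{1}$$

**Corollary 1.** Consider a randomized, adaptive search that sees $D$ only through an oracle returning $\mathsf e^*(G,D)$ to within $\gamma$. Suppose that it names at most $K$ architectures, including its output, all of depth $H$ and parameter size at most $\rho P$. For some valid oracle, the probability that its output has error rate below $1/2-\gamma$ is at most $K$ times the right side of (1).

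*Proof.* Let the oracle answer $1/2$ whenever that answer is valid. Fix the coins of the search and run it with every answer equal to $1/2$. This gives at most $K$ architectures that do not depend on $D$. Unless one of them has error rate below $1/2-\gamma$, the true run is the same and fails. Apply a union bound. ∎

**Theorem 3.** Fix $3\le h\le H$, let
$$\Delta=\left\lceil\frac{H+1}{\lfloor (h-1)/2\rfloor}\right\rceil,$$
and fix $0<\alpha<1/\Delta$. There are $c,C>0$ such that, for all $1\le K\le2^{cP}$,
$$P^{\alpha}\ \le\ \rho(P,h,H,K)\ \le\ C\,P^{1/\lfloor H/h\rfloor}\log^4P .$$

*Remark.* We have $3\le\Delta\le5H/h$ and $1/\lfloor H/h\rfloor\le2h/H$. Theorem 1 and Lemma 2 below handle $h\le2$. So for all $1\le h\le H$, the exponent of $\rho$ lies between $h/(5H)$ and $2h/H$.

## 3 An Approximation Algorithm for OSE

### 3.1 Connectors

A *generalized $q$-connector* is an acyclic directed graph with $q$ sources and $q$ sinks that has the following property. For every assignment of a source to each sink, there are vertex-disjoint directed trees joining each source to its sinks.

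For fixed $k\ge2$, there are generalized $q$-connectors whose paths have at most $k$ edges and which have $O((q\log 2q)^{1+1/k})$ edges in total (Dolev et al., 1983). For $k=1$, the complete bipartite graph meets this bound.

**Lemma 1.** In an architecture, choose at most $q$ vertices on levels at most $d$. Attach at most $q$ *ports* to neurons on level $d+k$. One can add $O((q\log2q)^{1+1/k})$ parameters so that, by setting the new weights, each port delivers any desired multiple of the value of any chosen vertex.

*Proof.* Identify the sources of a connector with the chosen vertices, and each sink with the neuron that owns the corresponding port. Delete unused terminals. Replace each interior vertex by two neurons, which carry a value $z$ as $[z]_+$ and $[-z]_+$. Each edge becomes at most four edges. Copy values along the trees, apply the desired multiple on the last edge, and set all other weights to zero. Merge parallel edges by adding their weights. ∎

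**Lemma 2.** For fixed $1\le h\le H$, we have $\rho(P,h,H,1)=O(P^{1/\lfloor H/h\rfloor}\log^4P)$.

*Proof.* Let $k=\lfloor H/h\rfloor$. Put $P$ neurons on each of the levels $k,2k,\dots,hk$, and give the $i$-th neuron of each level $\lfloor P/i\rfloor$ ports. Use Lemma 1, with $q=O(P\log P)$, to join each of these levels to the inputs and to the earlier such levels. Join the output neuron to the inputs and to all $hP$ of these neurons.

Given a network with at most $P$ parameters, sort each of its hidden levels by decreasing in-degree. The $i$-th neuron has in-degree at most $P/i$, so the ports suffice to reproduce it. ∎

This proves the upper bound in Theorem 3.

### 3.2 Algorithm

With more candidates, each one can be given part of the wiring in advance. We treat training as a black box and count training runs. Exact training is itself NP-hard (Blum and Rivest, 1992).

> **Algorithm 1.** Input: a dataset $D$ and integers $P,H,K$.
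>
> 1. Put $J=\lfloor K^{1/P}/(2e)\rfloor$. If $J=0$, train and return the architecture of Lemma 2 with $h=1$. Otherwise put $q=\lceil P/J\rceil$.
> 2. Enumerate the sequences $(d_i)$ of positive integers with sum at most $P$. Also enumerate the tuples $(I_1,\dots,I_J)$ of sets of inputs with $|I_j|\le q$ and $\sum_j|I_j|\le P$.
> 3. For each sequence and each tuple, build a candidate. Its $i$-th neuron on level $H$ has $d_i$ ports. Cut the list of ports, in order, into $J$ runs of length at most $q$. Join run $j$ to $I_j$ by Lemma 1. Join the output neuron to the inputs and to level $H$.
> 4. Train every candidate on $D$, and return the one with the least error rate.

*Proof of the upper bound in Theorem 1.* For $J=0$, use Lemma 2. Otherwise there are at most $2^P$ sequences. A tuple is a subset of $[J]\times[P]$ of size at most $P$, so there are at most $(eJ)^P$ tuples. Hence there are at most $K$ candidates. Each has size $O(Pq^{1/H}\log^2P)$, and $q=O(P/K^{1/P})$.

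Now take a network of depth one and size at most $P$. Absorb its hidden neurons of in-degree zero into the output bias. Let $(d_i)$ be the in-degrees of the others, and assign one port to each edge entering them. Let $I_j$ be the set of tails of the edges in run $j$. The resulting candidate reproduces the network. ∎

## 4 Analysis

We first bound the number of places where a matrix of low-degree polynomials can concentrate its mass. We then show, in two different ways, that a successful candidate yields such a matrix, concentrated on the wiring of a random target.

### 4.1 Heavy Sets

**Definition 4.** Let $M$ be a matrix of real polynomials. A set $T$ of $t$ positions is *$\Lambda$-heavy* if, at some real point, every entry in $T$ has absolute value at least $1$ and the squares of all entries of $M$ sum to at most $\Lambda t$.

**Lemma 3.** Suppose that the entries of $M$ have degree at most $d$ in a set of $S$ variables, and degree at most $d'$ in the remaining $S'$ variables. Then the number of $\Lambda$-heavy sets of size $t$ is at most
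$$(e\Lambda)^t\binom{S+dt}{dt}\,2^{S'+d't}.$$

*Proof.* Let $\mathcal T$ be the family of these sets, and define $\Phi(w)\in\mathbb R^{\mathcal T}$ by
$$\Phi(w)_T=\prod_{(i,j)\in T}M_{ij}(w).$$
Expanding in monomials shows that all the vectors $\Phi(w)$ lie in one subspace $E$ of dimension at most $\binom{S+dt}{dt}\binom{S'+d't}{d't}$. Let $Q$ be the orthogonal projection onto $E$.

Let $w$ witness that $T$ is heavy. Then
$$\|\Phi(w)\|^2\le\frac1{t!}\Big(\sum_{i,j}M_{ij}(w)^2\Big)^t\le(e\Lambda)^t .$$
Writing $e_T$ for the unit vector at $T$, we obtain
$$1\le\Phi(w)_T^2=\langle Qe_T,\Phi(w)\rangle^2\le Q_{TT}\,(e\Lambda)^t .$$
Sum over $T\in\mathcal T$ and use $\operatorname{tr}Q=\dim E$. ∎

### 4.2 Error Bounds

In this section we prove Theorem 2. Inequality (1) is trivial for $\rho>P$, so we assume that $S=\lfloor\rho P\rfloor\le P^2$.

**The target.** Put $r=\lceil\log P\rceil$, $n=\lfloor(P-2)/(r+2)\rfloor$ and $N=nr$. We use inputs $x_0,\dots,x_N$ and set all others to zero. Let $\pi\colon[N]\to[n]$ be uniformly random among the maps whose fibers all have size $r$. We call $\pi^{-1}(i)$ *group* $i$, and we call its least element $a_i$ the *leader*. The target has output preactivation
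$$f_\pi(x)=\sum_{i=1}^n\Big[\sum_{a:\,\pi(a)=i}x_a\Big]_+-x_0-\tfrac12 .$$
It has $N+2n+2\le P$ parameters.

**The distribution.** Put $R=\lceil6P^{2H+4}/\gamma\rceil$. Draw the following independently and uniformly:

- a sign $\sigma_i\in\{-1,1\}$ for each group;
- a scale $\lambda_a\in\{P,P^2,\dots,P^R\}$ for each leader $a$;
- a scale $\lambda_a\in\{P^{R+1},\dots,P^{2R}\}$ for every other $a\in[N]$.

Set $x_a=\lambda_a$ for non-leaders. Choose $x_{a_i}$ so that group $i$ sums to $\sigma_i\lambda_{a_i}$, and set $x_0=\sum_{i:\sigma_i=1}\lambda_{a_i}$. Let $x'$ be $x$ with $x_0$ decreased by $1$. The distribution $\mathcal D_\pi$ returns $x$ with label $0$ or $x'$ with label $1$, each with probability $1/2$. The target labels both points correctly.

**Terms.** At the point $x$, an affine form $b+\sum_{a=0}^Nc_ax_a$ equals the sum of its *terms* $\tau_0,\dots,\tau_N$. These are $\tau_0=b$ and, for $a$ in group $i$,
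$$\tau_a=\begin{cases}(c_a-c_{a_i})\lambda_a&\text{if }a\ne a_i,\\ (c_a+c_0)\lambda_a&\text{if }a=a_i\text{ and }\sigma_i=1,\\ -c_a\lambda_a&\text{if }a=a_i\text{ and }\sigma_i=-1.\end{cases}\tag{2}$$

Fix $\pi$ and a network of depth $H$ and size at most $S$. Once we specify which neurons below a neuron $v$ are active, its preactivation becomes an affine form in the inputs. Let $\phi_v$ be the form given by the true states at $x$.

Call the outcome $(\sigma,\lambda)$ *regular* if the scales are distinct and, for every neuron $v$, any two nonzero terms of $\phi_v$ differ in absolute value by a factor of at least $P$.

**Lemma 4.** The outcome is regular with probability at least $1-\gamma/2$.

*Proof.* Fix $a\in[N]$ and every random choice except $\lambda_a$. As $\lambda_a$ varies, $x$ moves along a line. On an interval of this line where the states of the lower levels are constant, each neuron of the next level changes state at most once. There are fewer than $S$ hidden neurons, so at most $S^H$ patterns of hidden states occur on the line.

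Fix a pattern, a neuron and an index $a'\ne a$. The term $\tau_{a'}$ is constant, and $\tau_a$ is proportional to $\lambda_a$. If both are nonzero, at most two values of $\lambda_a$ put $|\tau_a/\tau_{a'}|$ in $(1/P,P)$. Including the event that two scales coincide, the failure probability is at most
$$\frac{2N^2S^{H+1}+N^2}{R}\le\frac{\gamma}{2}.\qquad∎$$

Put $\kappa=\lceil\log(2P^2/\gamma)\rceil$ and $n'=n-(H+1)\kappa$.

**Lemma 5.** Suppose that the network has error below $(1-\gamma)/2$ under $\mathcal D_\pi$. Then there are a regular outcome, a set $I$ of $n'$ groups, and hidden neurons $v_i$ for $i\in I$, such that the term of $\phi_{v_i}$ of largest absolute value is nonzero and has index $a_i$.

*Proof.* Fix the scales. We reveal the signs gradually, and we guess the state of each neuron from the revealed signs alone. For $d=1,\dots,H+1$, do the following.

1. If fewer than $\kappa$ signs are unrevealed, *stop early*. Otherwise, the earlier guesses determine an affine form $\hat\phi_v$ for each neuron $v$ on level $d$.
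2. Let $J_d$ consist of the $\kappa$ unrevealed groups whose leaders have the largest scales. Reveal their signs.
3. For each $v$ on level $d$, compute *provisional* terms of $\hat\phi_v$ by treating all unrevealed signs as $-1$. Let $a(v)$ be the index of the one of largest absolute value.
4. For each such $v$, if $a(v)$ is a leader, reveal the sign of its group. Guess that $v$ is active exactly when the true term $\tau_{a(v)}$ of $\hat\phi_v$ is positive.

All ties go to the least index.

Call a neuron $v$ on level $d$ *lucky* if $\hat\phi_v$ has $c_0\ne0$ and $|\tau_{a_j}|<|c_0|\lambda_{a_j}/2$ for every $j\in J_d$. By (2), the two possible values of $\tau_{a_j}$ sum to $c_0\lambda_{a_j}$. So at most one value of $\sigma_j$ satisfies the inequality. Both $\hat\phi_v$ and $J_d$ are determined before these signs are revealed. Hence some neuron is lucky with probability at most $S2^{-\kappa}\le\gamma/2$.

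Assume that the outcome is regular and that no neuron is lucky. We claim that, for every processed neuron $v$:

- $\hat\phi_v=\phi_v$;
- $a(v)$ indexes the largest true term $\tau^*$ in absolute value, with $a(v)=0$ if all terms vanish;
- the guessed state of $v$ is its state at both $x$ and $x'$.

We use induction on the level. The lower guesses are correct at both points, so $\hat\phi_v=\phi_v$, and this form gives the preactivation at both points. By regularity, the terms other than $\tau^*$ have total absolute value at most $|\tau^*|/(P-1)$.

If $c_0=0$, the absolute values of the terms do not depend on the signs, and $\phi_v(x')=\phi_v(x)$. The claim follows.

If $c_0\ne0$, some $j\in J_d$ gives $|\tau^*|\ge|c_0|\lambda_{a_j}/2$. Every group $i$ that is unrevealed in step 3 has $\lambda_{a_i}\le\lambda_{a_j}/P$. The absolute values of its provisional and true terms therefore differ by at most $|c_0|\lambda_{a_i}\le2|\tau^*|/P$. By regularity, this cannot change which term is largest. Also
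$$|\phi_v(x')-\phi_v(x)|=|c_0|\le2|\tau^*|/P,$$
so both preactivations have the sign of $\tau^*$. This proves the claim.

Since the error is below $(1-\gamma)/2$, the network labels $x$ and $x'$ differently with probability greater than $\gamma$. By Lemma 4, this happens for some regular outcome with no lucky neuron. By the claim, the output neuron is not processed for that outcome, so the procedure stops early.

At that time more than $n-\kappa$ signs have been revealed, at most $H\kappa$ of them in step 2. Each of the others belongs to a group $i$ with $a_i=a(v)$ for some hidden neuron $v$. ∎

*Proof of Theorem 2.* All networks of depth $H$ and size at most $P^2$ embed in one architecture of size $P^{O(1)}$. Their classifiers therefore have VC dimension $P^{O(1)}$ (Bartlett et al., 2019). By uniform convergence, each $\pi$ has a dataset $D_\pi$ of $P^{O(1)}$ points from the support of $\mathcal D_\pi$ on which every such network has error within $\gamma/2$ of its error under $\mathcal D_\pi$. The coordinates are integers of $O(R\log P)$ bits. We take $D=D_\pi$, which satisfies property 1.

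Fix $G$, and suppose that $\mathsf e^*(G,D_\pi)<1/2-\gamma$. Apply Lemma 5, and write $c^{(i)}_a$ and $\tau^{(i)}_a$ for the coefficients and terms of $\phi_{v_i}$. For $i\in I$ and $a\in[N]$, define
$$M_{ia}=\zeta_i\,\big(c^{(i)}_a+c^{(i)}_0\chi_a\big)\,\mu_a .\tag{3}$$
Here $\zeta_i=2/|\tau^{(i)}_{a_i}|$, the number $\chi_a\in\{0,1\}$ indicates whether $\sigma_{\pi(a)}=1$, and $\mu_a$ is the scale of the leader of the group of $a$.

For a leader $a$, equation (2) gives $|M_{ia}|=\zeta_i|\tau^{(i)}_a|$. This is $2$ if $a=a_i$, and at most $2/P$ otherwise. For a non-leader $a$ we have $\mu_a\le\lambda_a$. So $M_{ia}$ differs from the entry of its leader by at most $\zeta_i|\tau^{(i)}_a|\le2/P$.

Hence $1\le|M_{ia}|\le3$ if $\pi(a)=i$, and $|M_{ia}|\le4/P$ otherwise. The set
$$T=\{(i,a):i\in I,\ \pi(a)=i\}$$
has size $t=n'r$, and the squares of all entries sum to at most $10t$.

Now fix only $I$ and the neurons $v_i$. There are at most $S^n\le4^P$ choices. Attach a variable to each edge of $G$, standing for its weight, or for zero if its tail is an inactive neuron. The coefficient $c^{(i)}_a$ is the sum, over paths from input $a$ to $v_i$, of the products of these variables. Regard the $\zeta_i,\chi_a,\mu_a$ as at most $3P$ further variables.

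Then (3) is a matrix of polynomials that does not depend on $\pi$. Its entries have degree at most $H$ in the edge variables and at most $3$ in the others, and $T$ is $10$-heavy for it. By Lemma 3 and $t\le P$, the total number of possible sets $T$ is at most
$$2^{O(P)}\binom{S+HP}{HP}\le2^{O(P)}\rho^{HP}.$$

A set $T$ determines $\pi$ on $t$ points, so it arises from at most $n^{N-t}$ maps. There are $N!/(r!)^n\ge(n/e)^N$ maps in all. The probability in (1) is therefore at most $2^{O(P)}\rho^{HP}n^{-t}$.

Finally, $P-t=O(P/\log P)$ and $n=\Theta(P/\log P)$. So $n^{-t}\le 2^{O(P)}(\log P/P)^P$, which proves (1). ∎

*Proof of the lower bound in Theorem 1.* A covering search space has a candidate with zero error on every $D_\pi$. A union bound in (1) gives $K(C\rho^H\log P/P)^P\ge1$. ∎

### 4.3 Bounds for Deep Targets

To prove Theorem 3, we force a candidate to pay for unknown wiring many times in succession. The difficulty is to prevent it from handling the different layers of the target in parallel.

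Let $S=\lfloor P^{1+\alpha}\rfloor$ and $m=\lfloor(h+1)/2\rfloor$. Then $2m-1\le h$ and $(m-1)\Delta\ge H+1$.

Let $n$ be the largest power of two below $c_1P/\log^2P$, for a small constant $c_1>0$. Let $b$ be the largest power of two below $P^{1-\alpha}/\log^6P$. Put
$$r=4\lceil\log^2P\rceil,\quad s=\Big\lceil\frac{32S}{n}\Big\rceil,\quad p=\frac1{256\Delta},\quad q=\Big\lceil\frac{\ln 4S}{p}\Big\rceil,\quad k=\Big\lfloor\frac{2pn}{q}\Big\rfloor,\quad t=\frac{kr}4 .$$
Thus $q=\Theta(\log P)$, $k=\Theta(P/\log^3P)$ and $t=\Theta(P/\log P)$. Since $sb=O(P/\log^4P)$ and $\alpha<1/3$, we have
$$(2s+1)b\le k,\qquad 4q\le r/4,\qquad P^{2/3}\le b\le n.\tag{4}$$

**The target.** Its inputs form $m+1$ *stages*. Stage $\ell\le m$ has $n_\ell=4^{m-\ell}n$ coordinates, and stage $m+1$ has one. All other inputs are fixed to zero. For $\ell\le m$, at most $n_\ell/3$ coordinates lie in stages after $\ell$.

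For each $\ell\le m$ we define a matrix $A_\ell$, with columns indexed by stage $\ell$ and rows indexed by all later stages. The matrix $A_m$ is a row of ones. For $\ell<m$ we use three ingredients.

- Split stage $\ell$ into $b$ equal *blocks*, and let $Z_\ell$ be the $b\times n_\ell$ matrix that sums each block.
- Let $B_\ell\in\{0,1\}^{n_{\ell+1}\times b}$ have independent rows, each with $r$ ones in uniformly random positions.
- Let $C_\ell$ have the shape of $A_\ell$, have no zero minor, and be computed by a linear circuit of depth two with $O(n\log^2n)$ edges.

To obtain $C_\ell$, use a superconcentrator, that is, a graph in which any $j$ sources and any $j$ sinks are joined by $j$ vertex-disjoint paths. Superconcentrators of depth two with $O(n_\ell\log^2n_\ell)$ edges exist (Pippenger, 1982). Each minor is a nonzero polynomial in the edge weights, as one sees by putting weight $1$ on such paths and $0$ elsewhere. So generic weights work.

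Let $A_\ell$ be $\eta C_\ell$ with $B_\ell Z_\ell$ added to the rows of stage $\ell+1$. Each maximal minor of $A_\ell$ is a polynomial in $\eta$ with nonzero leading coefficient. Choose $\eta>0$ so that these minors are nonzero and the entries of $\eta C_\ell$ have absolute value at most $P^{-2}$. Then, for every $\ell\le m$,
$$c\ne0\quad\Longrightarrow\quad c^{\top}A_\ell\text{ has fewer than }n_\ell/3\text{ zero entries.}\tag{5}$$

Pad each $A_\ell$ with zero rows for the stages up to $\ell$. On input $x$, the target computes $u=(u^1,\dots,u^{m+1})$ stage by stage from
$$u=x+\sum_{\ell=1}^mA_\ell[u^\ell]_+ .$$
Its output preactivation is $u^{m+1}$.

For $\ell\le m$, the neurons for $u^\ell$ lie on level $2\ell-1$. For $\ell<m$, the block sums and the middle vertices of the circuit for $C_\ell$ lie on level $2\ell$, with two neurons for each value. The size is $O(n\log^2P)$, so the target is in $\mathcal N(P,h)$ when $c_1$ is small.

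We use $u$ as coordinates on the input space, through the piecewise linear homeomorphism
$$x=\Psi(u)=u-\sum_{\ell=1}^mA_\ell[u^\ell]_+ .$$

**Definition 5.** A *frame* in an architecture $G$ consists of neurons $v_1,\dots,v_k$, distinct row indices $j_1,\dots,j_k$, and sets $X_1,\dots,X_b$ of at most $2s$ neurons each.

Attach a variable to each edge of $G$. Let $\Pi_{wv}$ be the sum, over paths from $w$ to $v$ with between $1$ and $\Delta-1$ edges, of the products of these variables. The *matrix of the frame* is
$$M_{i\beta}=\zeta_i\sum_{w\in X_\beta}U_{w\beta}\,\Pi_{wv_i}\qquad(i\in[k],\ \beta\in[b]),$$
where the $\zeta_i$ and $U_{w\beta}$ are further variables.

We say that $G$ *exposes* $B_\ell$ if the matrix of some frame has a $36q^2$-heavy set $T$ of size $t$ such that $(B_\ell)_{j_i\beta}=1$ for all $(i,\beta)\in T$.

**Lemma 6.** There is $c>0$ with the following property. For any $2^{cP}$ or fewer candidates of size at most $S$, the matrices $B_1,\dots,B_{m-1}$ can be chosen so that each of them satisfies:

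- **(B1)** any two rows share at most four ones;
- **(B2)** for every set of at most $b/16$ columns, fewer than $b$ rows have at least $r/2$ of their ones in that set;
- **(B3)** no candidate exposes it.

*Proof.* Fix $\ell$. Property (B1) fails with probability at most $P^2(r^2/b)^5=o(1)$.

A row has at least $r/2$ ones in a given set of at most $b/16$ columns with probability at most $2^r16^{-r/2}=2^{-r}$. So (B2) fails with probability at most $2^bP^b2^{-rb}=o(1)$.

A candidate has at most $(SP)^k(S+1)^{2sb}=2^{O(t)}$ frames. The matrix of a frame has degree at most $\Delta-1$ in the edge variables, and degree at most $2$ in at most $k+2sb\le t$ others. By Lemma 3, its number of $36q^2$-heavy sets of size $t$ is at most
$$\big(P^{\alpha(\Delta-1)}\log^{O(1)}P\big)^t.$$
The matrix $B_\ell$ has ones in $t$ given positions with probability at most $(r/b)^t$. So a given candidate exposes $B_\ell$ with probability at most
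$$\big(P^{\alpha\Delta-1}\log^{O(1)}P\big)^t\le2^{-2cP}$$
for some $c>0$, because $\alpha\Delta<1$ and $t\log P=\Theta(P)$. Take a union bound over the candidates and over $\ell$. ∎

Fix such matrices, a candidate of depth $H$, and any weights for it. A neuron is *critical* at $u$ if its preactivation vanishes at $\Psi(u)$. It is *settled* at $u$ if it is not critical, or if its preactivation vanishes on a whole neighborhood of $\Psi(u)$.

Every *perturbation* of $u$ below is small enough that nonzero coordinates and nonzero preactivations keep their signs, and that settled neurons remain settled. In particular, the set of critical neurons can only shrink.

**Lemma 7.** For each $\ell\in[m]$, there is a point $u$ at which:

1. all coordinates in stages after $\ell$ are zero;
2. at most $n_\ell/32$ coordinates of stage $\ell$ are nonzero;
3. all neurons on levels up to $(\ell-1)\Delta$ are settled.

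*Proof.* For $\ell=1$, take $u=0$. Given a point for $\ell<m$, we construct one for $\ell+1$.

*Step 1: a base point at which each coordinate affects few critical neurons.* Let $i$ be a zero coordinate of stage $\ell$, with unit vector $e_i$. Let $X^\pm(i)$ be the set of neurons that are critical at $u$ but not at $u\pm\delta e_i$. By piecewise linearity, this set is the same for all small $\delta>0$.

While some $X^\pm(i)$ has more than $s$ members, make the corresponding perturbation. Each one removes more than $s$ critical neurons, so we make at most $S/s\le n/32$ of them. Call the resulting point $\bar u$.

At most $n_\ell/16$ coordinates of stage $\ell$ are nonzero at $\bar u$. So all but at most $b/16$ blocks are *available*, meaning that they contain a zero coordinate. For each available block $\beta$, choose such a coordinate $i_\beta$ and put
$$X_\beta=X^+(i_\beta)\cup X^-(i_\beta),$$
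computed at $\bar u$. For the other blocks put $X_\beta=\emptyset$. Then $|X_\beta|\le2s$. The members of $X_\beta$ are unsettled at $\bar u$, so they lie above level $(\ell-1)\Delta$.

*Step 2: the next unsettled level.* Perturb $\bar u$ so that all coordinates of stages $1,\dots,\ell$ are nonzero. We now settle the levels $d=(\ell-1)\Delta+1,\dots,\ell\Delta$ in turn. For each level we make at most $n_{\ell+1}/(32\Delta)$ more coordinates of stage $\ell+1$ nonzero, and we leave later stages at zero. This will prove the lemma.

Suppose that the levels below $d$ are settled at the current point $u$. Then each preactivation on level $d$ is affine near $\Psi(u)$. An unsettled neuron $v$ on this level is critical and has a gradient $c_v\ne0$. For small $y$ supported on stages up to $\ell+1$, its preactivation at $\Psi(u+y)$ has the form $\sum_i\psi_{vi}(y_i)$.

Let $L$ be the set of zero coordinates of stage $\ell+1$. The function $\psi_{vi}$ is linear for $i\notin L$, while for $i\in L$,
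$$\psi_{vi}(z)=c_{vi}\,z-(c_v^\top A_{\ell+1}e_i)\,[z]_+ .$$
The *support* of $v$ is the set of $i$ with $\psi_{vi}\not\equiv0$. Call $v$ *thin* if its support is a subset of $L$ of size less than $q$.

If $c_v$ is nonzero on a stage after $\ell+1$, then by (5) the support has at least $|L|-n_{\ell+1}/3\ge q$ elements in $L$. Otherwise, $\psi_{vi}(z)=c_{vi}z$ holds on stage $\ell+1$, and also on the last stage where $c_v$ is nonzero. So every support is nonempty. Moreover, for a thin neuron, $c_v$ vanishes after stage $\ell+1$, and its nonzero entries on stage $\ell+1$ are exactly the support.

*Step 3: there are no $2k$ thin neurons with pairwise disjoint supports.* Suppose that there are. For each of them, let $j(v)$ be a coordinate $j$ of stage $\ell+1$ that maximizes $|c_{vj}|$. These indices are distinct.

Discard the neurons that lie in some $X_\beta$. Also discard those for which row $j(v)$ of $B_\ell$ has at least $r/2$ ones in unavailable blocks. By (B2) and (4), we can keep $k$ neurons. We show that they, the indices $j(v)$, and the sets $X_\beta$ form a frame that exposes $B_\ell$.

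For a neuron $w$ below level $d$, put $\theta_w=1$ if $w$ is active at $\Psi(u)$, and $\theta_w=0$ otherwise. Put $\theta_w=1$ on all other levels. Set the variable of each edge to its weight times $\theta_w$, where $w$ is the head of the edge. Because the lower levels are settled, each entry of $c_v$ is the sum, over all paths from the corresponding input to $v$, of the products of these values.

Now return to $\bar u$. Fix an available block $\beta$, write $i=i_\beta$, and move to $\bar u\pm\delta e_i$ for a small $\delta>0$. The value emitted by a neuron $w$ below level $d$ changes by $\theta_w$ times the change in its preactivation, plus a remainder $\varepsilon^\pm_w$. This remainder vanishes in two cases:

- if $w$ is not critical at $\bar u$, because its sign there is the same as at $u$;
- if the preactivation of $w$ stays zero.

Hence $\varepsilon_w^\pm=0$ outside $X_\beta$.

A kept neuron $v$ is critical at $u$, and therefore at $\bar u$. It is not in $X_\beta$, so its preactivation does not change. Unrolling the changes along paths gives
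$$0=c_v^\top\big(\Psi(\bar u\pm\delta e_i)-\Psi(\bar u)\big)+\sum_{w\in X_\beta}\varepsilon_w^\pm\,\Pi_{wv},$$
where we put $\varepsilon^\pm_w=0$ on levels $d$ and above. Here we used that every path from $X_\beta$ to $v$ has at most $\Delta-1$ edges.

The two displacements are $\delta e_i-\delta A_\ell e_i$ and $-\delta e_i$. Add the two equations and put $U_{w\beta}=(\varepsilon_w^++\varepsilon_w^-)/\delta$, which does not depend on $v$. This gives
$$\sum_{w\in X_\beta}U_{w\beta}\,\Pi_{wv}=c_v^\top A_\ell e_{i_\beta}.$$

Choose $\zeta_v=2/|c_{v,j(v)}|$. On the available blocks, row $v$ of the matrix of the frame is then within $2qP^{-2}$, entry by entry, of a combination of fewer than $q$ rows of $B_\ell$. The coefficients of this combination have absolute value at most $2$, with equality for row $j(v)$. On the other blocks, row $v$ is zero.

Each row therefore has norm at most $3q\sqrt r$. The squares of all entries sum to at most $9q^2rk=36q^2t$.

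Row $j(v)$ of $B_\ell$ has more than $r/2$ ones in available blocks. By (B1), at most $4q\le r/4$ of them are shared with another row of the combination. At $r/4$ of the remaining ones, the matrix of the frame has an entry of absolute value at least $1$. Over all $k$ rows, these positions form a $36q^2$-heavy set of size $t$. This contradicts (B3).

*Step 4: settling level $d$.* Take a maximal family of thin neurons with disjoint supports, and let $Y$ be the union of these supports. Then $Y$ meets the support of every thin neuron. By Step 3, $|Y|\le2kq\le4pn$.

Independently give each $i\in L$ the sign $+$ with probability $p$, the sign $-$ with probability $p$, and otherwise no sign. Consider a neuron $v$ whose support has at least $q$ elements in $L$. Each corresponding $\psi_{vi}$ is nonzero on at least one half-line. The probability that none of these coordinates receives the sign of such a half-line is at most $(1-p)^q\le1/(4S)$.

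By Markov's inequality, at most $4pn_{\ell+1}$ coordinates receive a sign with probability at least $1/2$. Hence some choice of at most $4pn_{\ell+1}$ signs serves all these neurons. Extend it by giving the sign $+$ to the unsigned elements of $Y$ and to all nonzero coordinates of $u$.

Consider the small vectors $y$ that have these signs and vanish elsewhere. On this set, the preactivation of every unsettled neuron on level $d$ is a nonzero linear function of $y$. Perturb $u$ by such a $y$ outside their finitely many kernels. This settles level $d$, and it makes at most $8pn_{\ell+1}=n_{\ell+1}/(32\Delta)$ new coordinates nonzero. ∎

*Proof of the lower bound in Theorem 3.* Take at most $2^{cP}$ candidates of depth $H$ and size at most $S$, and choose the target by Lemma 6. Fix any candidate and any weights.

Lemma 7 with $\ell=m$ gives a point $u$ with $u^{m+1}=0$ at which all levels up to $(m-1)\Delta\ge H+1$ are settled. In particular the output neuron is settled, so the label given by the candidate is constant near $\Psi(u)$.

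The target gives both labels arbitrarily close to $\Psi(u)$, according to the sign of $u^{m+1}$. So the two classifiers disagree on a nonempty open set, and the candidates do not cover $\mathcal N(P,h)$. ∎

## 5 Conclusion

A search space fixed in advance cannot approximate the best architecture within constant factors in both size and depth, even with exponentially many candidates and perfect training. For shallow targets we found the full tradeoff between size, depth and the number of training runs, up to logarithmic factors. For deep targets we found the exponent up to an absolute constant. Real weights can replace a search over wiring only at the cost of many more parameters or many more layers.

These are worst-case results, and they have three limitations.

- The datasets of Theorem 2 use numbers with polynomially many bits. We do not know whether the same exponent holds for Boolean inputs.
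- Theorem 3 concerns exact reproduction of a classifier and gives no numerical bound on the error rate. Its two exponents also differ by a factor of about two when $1\ll h\ll H$.
- The lower bounds do not cover methods that design an architecture from the data itself, or from the weights of a large trained network.

The last point has a consequence for OSE. Any method with a constant-factor guarantee against all architectures must use more information than the approximate error rates of its small candidates, unless it trains exponentially many of them.
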